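# SCENARIO MIN-MAX OPTIMIZATION WITHOUT CONVEXITY: A DIRICHLET COMPARISON FOR THE RISKS OF EMPIRICAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a global minimizer of the maximum of $N$ independent and identically distributed cost functions, with ties between minimizers resolved by a fixed order. The risk of an empirical cost is the probability that a new scenario exceeds it. For nondegenerate convex problems in $d$ variables, Carè, Garatti, and Campi showed that the risks from the $(d+1)$th on have an ordered Dirichlet distribution. We derive this from a comparison that needs no convexity, finite dimension, or nondegeneracy: with ties between costs broken at random, the gaps between consecutive risks are jointly dominated by the spacings of $N$ uniform points. If the problem is also solvable with $N+1$ scenarios, we obtain the exact Wasserstein distance from the ordered Dirichlet distribution, and a necessary and sufficient condition for it to vanish. For costs whose superlevel sets form a suitably measurable class of VC dimension $v$, the design sample estimates the whole cost distribution within $\epsilon$, with confidence $1-\beta$, from $O(v\epsilon^{-1}\ln\epsilon^{-1}+\epsilon^{-2}\ln\beta^{-1})$ scenarios.

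**Key words.** scenario approach, nonconvex optimization, order statistics, stochastic domination

**AMS subject classifications.** 90C15, 90C26, 62G30, 05D05

## 1. Introduction

Let $\mathcal X$ be a set of decisions, $(\Delta,\mathbb P)$ a probability space, and $f:\mathcal X\times\Delta\to\mathbb R$ a cost function. Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ drawn from the unknown $\mathbb P$, we consider a global solution $x^*$ of

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}). \tag{1}$$

No geometric structure is imposed on $\mathcal X$ or $f$. Problem (1) thus covers $L_\infty$ regression with nonlinear models, facility location, and worst-case design with integer variables. We ask what the costs observed at $x^*$ reveal about its cost on a new scenario. Two notions from [9] make the question precise.

DEFINITION 1 (empirical cost). *The empirical costs $c_1^*\ge\dots\ge c_N^*$ are the values $f(x^*,\delta^{(i)})$ in nonincreasing order.*

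DEFINITION 2 (risk). *The risk of $c_k^*$ is $R_k=\mathbb P_\delta\{f(x^*,\delta)>c_k^*\}$, where $\mathbb P_\delta$ refers to a new independent $\delta$, the sample being fixed.*

For convex problems in $\mathbb R^d$, the sharp bound on $R_1$ is due to Campi and Garatti [6]. Carè, Garatti, and Campi [9, Theorem 1] proved that, if the problem is also nondegenerate and uniquely solvable, then $(R_{d+1},\dots,R_N)$ is distributed as the corresponding order statistics of $N$ uniform points.

Later work replaced $d$ with the *complexity*, the size of a smallest subsample that reproduces the solution. This was done for $R_1$ in [7], and without convexity or nondegeneracy in [12, 4]. The cost distribution is bounded at prescribed levels in [8]. The result closest to ours is that of Calafiore [5, Theorem 3]. It bounds the risk at all levels simultaneously by a function of a count: the scenarios above the level, together with those needed to reproduce the solution. It also characterizes the functions of this count that are valid for a general class of optimization rules.

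In nonconvex problems, however, many scenarios may be needed just to exclude competing minima. These bounds can then be large although $R_1$ is small. The other general tool is Vapnik–Chervonenkis (VC) theory [1, 2]. For a class of dimension $v$, it bounds $R_1$ at the rate $v\ln N/N$, but the whole cost distribution only at the rate $\sqrt{v/N}$.

This paper shows that $R_1$ alone controls the effect of optimization on all the other risks. Suppose that $x^*$ is selected among the global minimizers by a fixed order and, for simplicity, that its cost distribution has no atoms. We construct uniform order statistics $U_1\le\dots\le U_N$ such that

$$R_1-U_1\ \ge\ R_2-U_2\ \ge\ \cdots\ \ge\ R_N-U_N\ \ge\ 0 .$$

Neither dimension nor complexity appears here. We also compute the mean of each difference from the problem with one more scenario. Under the hypotheses of [9, Theorem 1], this mean is zero from index $d+1$ on, and that theorem follows. In general, any bound on $R_1$ becomes a two-sided bound on the entire cost distribution. For VC classes, this replaces $\sqrt{v/N}$ with $v\ln N/N+1/\sqrt N$.

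**1.1. Structure of the paper.** The theorems are stated in section 2 and applied in section 3. Section 4 compares the resulting bounds with earlier ones on an example. Section 5 contains the proofs.

## 2. The gaps between the risks: Theoretical results

*Assumption 1 (selection of the solution).* A total order on $\mathcal X$ is fixed before sampling. With probability one, the set of global minimizers of (1) has a least element $x^*$. The value $f(x^*,\delta)$ is jointly measurable in $\delta^{(1)},\dots,\delta^{(N)},\delta$.

If the minimizer is unique, any order will do.

Since degeneracy is allowed, we need a convention for equal costs. Attach to every scenario, including a new one, an independent label $\xi$ that is uniform on $[0,1]$. We say that $(\delta,\xi)$ *precedes* $(\delta',\xi')$ at $x$ if $f(x,\delta)>f(x,\delta')$, or if these costs are equal and $\xi<\xi'$. The labels have no effect on $x^*$.

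DEFINITION 3 (tie-corrected risk). *The rank of a scenario is its position in the sample under precedence at $x^*$. If scenario $i_k$ has rank $k$, let*

$$\rho_k=R_k+\xi^{(i_k)}\,\mathbb P_\delta\{f(x^*,\delta)=c_k^*\},\qquad k=1,\dots,N.$$

*Set also $\rho_0=R_1$ and $\rho_{N+1}=1$.*

For $1\le k\le N$, $\rho_k$ is the probability that a new scenario precedes the one of rank $k$. We have $R_k\le\rho_k$, with equality if the cost distribution at $x^*$ has no atoms. For $k=0,\dots,N$, the *gap* $G_k=\rho_{k+1}-\rho_k$ is the probability that a new scenario has cost at most $c_1^*$ and is preceded by exactly $k$ sampled scenarios.

DEFINITION 4 (support scenario; see [6, 9]). *A support scenario is one without which the pair $(x^*,c_1^*)$ would be different.*

Throughout, $U_1\le\dots\le U_N$ are distributed as the order statistics of $N$ independent uniform variables on $[0,1]$, and $U_0=0$, $U_{N+1}=1$. The vector $(U_k,\dots,U_N)$ has the ordered Dirichlet density

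$$\frac{N!}{(k-1)!}\,\nu_k^{k-1}\,\mathbb 1\{0\le\nu_k\le\dots\le\nu_N\le1\}. \tag{2}$$

**THEOREM 1.** *Under Assumption 1, $U_1,\dots,U_N$ can be defined on an extension of the probability space so that, almost surely,*

$$\rho_{k+1}-\rho_k\ \le\ U_{k+1}-U_k,\qquad k=0,\dots,N. \tag{3}$$

*Equivalently,*

$$R_1\ \ge\ \rho_1-U_1\ \ge\ \rho_2-U_2\ \ge\ \cdots\ \ge\ \rho_N-U_N\ \ge\ 0. \tag{4}$$

*Proof.* See section 5.1. ∎

The $U_k$ are in general not independent of the sample. One consequence of (4) involves neither the labels nor the coupling: for all $\epsilon_1,\dots,\epsilon_N$,

$$\mathbb P^N\{R_k\le R_1+\epsilon_k\text{ for all }k\}\ \ge\ \Pr\{U_k\le\epsilon_k\text{ for all }k\}.$$

The next theorem measures the differences in (4).

**THEOREM 2.** *Let Assumption 1 hold, with the same order, for $N$ and for $N+1$ scenarios. Fix $k\in\{1,\dots,N\}$. Let $\sigma_k$ be the number of support scenarios of rank greater than $k$ in the problem with $N+1$ scenarios. The coupling of Theorem 1 satisfies*

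$$\mathbb E\Big[\max_{k\le j\le N}|\rho_j-U_j|\Big]=\frac{\mathbb E[\sigma_k]}{N+1}, \tag{5}$$

*and no other coupling gives a smaller value. In particular, $(\rho_k,\dots,\rho_N)$ has density (2) if and only if $\sigma_k=0$ almost surely.*

*Proof.* See section 5.2. ∎

Thus (5) is the Wasserstein distance, for the maximum norm, between the law of $(\rho_k,\dots,\rho_N)$ and the ordered Dirichlet law. A single coupling is optimal for every $k$.

**COROLLARY 1.** *In the setting of Theorem 2, suppose that the empirical costs of the problem with $N+1$ scenarios are almost surely distinct from the $k$th on. Then $(R_k,\dots,R_N)$ has density (2) if and only if $\sigma_k=0$ almost surely. This condition holds if $\mathcal X$ and all $f(\cdot,\delta)$ are convex and the minimizer with $N+1$ scenarios is almost surely unique.*

*Proof.* See section 5.2. ∎

The convex case with $k=d+1$ gives [9, Theorem 1].

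The comparison also extends to criteria based on the $m$ largest costs. Examples are the $m$th largest cost, which corresponds to optimally discarding $m-1$ scenarios, and the average of the $m$ largest costs, studied for convex problems in [17].

**THEOREM 3.** *Let $1\le m\le N$, and let $\Psi:\mathbb R^m\to\mathbb R$ be nondecreasing in each argument. Replace the maximum in (1) with $\Psi$ evaluated at the $m$ largest costs, listed in nonincreasing order. If Assumption 1 holds for this problem, there is a coupling under which (3) holds for $k=m,\dots,N$.*

*Proof.* See section 5.3. ∎

## 3. Use of the results and discussion

In this section $x^*$ is the solution of (1).

**3.1. Order statistics and sharpness.** If $\mathcal X$ is a singleton and the cost has no atoms, the risks are uniform order statistics, and (3) is an equality for $k\ge1$.

Equality can also occur when optimization makes $R_1$ large. Let $\delta$ be uniform on $[0,1]$, let $\mathcal X$ consist of the $q$-element subsets of $[0,1]$ with $q<N$, and let $f(x,\delta)=\delta\,\mathbb 1\{\delta\notin x\}$. The solution is the set of the $q$ largest scenarios, so $(R_k)_{k\le N-q}$ is distributed as $(U_{q+k})_{k\le N-q}$. Uniform spacings are exchangeable, so the two sides of (3) have equal means for $1\le k<N-q$, and hence coincide almost surely.

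In this example the difference $\rho_k-U_k$ has mean $q/(N+1)$ and remains constant up to rank $N-q$. In a nondegenerate convex problem with $q$ variables, it vanishes at rank $q+1$. Both extremes permitted by (4) therefore occur.

The fixed order in Assumption 1 cannot be replaced by an arbitrary selection. Keep $\delta$ and $\mathcal X$ as above, with $q=N-1\ge1$, and let $f(x,\delta)=\mathbb 1\{\delta\notin x\}$. Every $x$ is optimal. Choosing $x$ to consist of $N-1$ sampled points gives $R_1=0$ and $R_2=1$, which is incompatible with (4).

**3.2. A probability box for the cost distribution.** Let $F(c)=\mathbb P_\delta\{f(x^*,\delta)\le c\}$, and let $\hat F(c)$ be the fraction of empirical costs that are at most $c$. As in [8, 5], we may also assess a second performance index $h(x,\delta)$, fixed in advance, with $h(x^*,\delta)$ jointly measurable. Define $H$ and $\hat H$ from $h$ in the same way.

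**COROLLARY 2.** *Let Assumption 1 hold and let $t>0$. Each of the following statements has probability at least $1-2e^{-2Nt^2}$:*

$$\hat F(c)-R_1-t\ \le\ F(c)\ \le\ \hat F(c)+t\quad\text{for all }c, \tag{6}$$

$$|H(c)-\hat H(c)|\ \le\ R_1+t\quad\text{for all }c. \tag{7}$$

*Proof.* See section 5.4. ∎

Apart from the shift $R_1$, this is the usual band for $N$ independent validation scenarios, with the same constants.

More precisely, let

$$K=\max_{1\le k\le N}\max\Big\{\frac kN-U_k,\ U_k-\frac{k-1}N\Big\} \tag{8}$$

be the Kolmogorov–Smirnov statistic. If $F$ is continuous, $\sup_c|F-\hat F|$ is given by (8) with $\rho_k$ in place of $U_k$. By (4), it differs from $K$ by at most $R_1$. Hence $\sqrt N\sup_c|F-\hat F|$ has the classical Kolmogorov limit along any sequence of such problems for which $\sqrt N R_1\to0$ in probability.

**3.3. Postexperiment analysis and experiment design.** The risk $R_1$ is not observable, and Theorem 1 does not bound it. The theorem reduces the assessment of the whole distribution to that of this one number.

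*Postexperiment analysis.* Suppose that $R_1\le\bar\epsilon$ with confidence $1-\beta'$, where $\bar\epsilon$ may depend on the data and may come from any method. Then (6) holds with $\bar\epsilon$ in place of $R_1$, with confidence $1-\beta'-2e^{-2Nt^2}$. If $\bar\epsilon$ is derived from a small complexity, the band of [5] can be tighter. The gain arises when $R_1$ can be bounded better by other means, as in the next result.

*Experiment design.* Consider a class of sets of VC dimension at most $v$, where $1\le v\le N$, that is well behaved in the measurability sense of [3]. By [3], the probability that the sample misses some set of the class having measure greater than $\epsilon$ is at most $2(2eN/v)^v2^{-\epsilon N/2}$. The sample misses $\{\delta:f(x^*,\delta)>c_1^*\}$, so this bounds $R_1$. Combining it with (6) gives the following.

**COROLLARY 3.** *Let Assumption 1 hold. Suppose that the sets $\{\delta:f(x,\delta)>c\}$, for $x\in\mathcal X$ and $c\in\mathbb R$, form a well-behaved class of VC dimension at most $v$, where $1\le v\le N$. For $\beta\in(0,1/2)$, with probability at least $1-2\beta$,*

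$$\sup_c|F(c)-\hat F(c)|\le\frac2N\Big(v\log_2\frac{2eN}{v}+\log_2\frac2\beta\Big)+\sqrt{\frac{\ln(2/\beta)}{2N}}. \tag{9}$$

Accuracy $\epsilon\le1/2$ is therefore reached with

$$N=O\Big(\frac v\epsilon\ln\frac1\epsilon+\frac1{\epsilon^2}\ln\frac1\beta\Big). \tag{10}$$

By comparison, uniform convergence over the class requires order $v/\epsilon^2$ scenarios in the worst case [2].

For $v\ge2$ and small $\epsilon$ and $\beta$, neither term in (10) can be reduced for the estimator $\hat F$. The second is already needed to estimate a single probability when $\mathcal X$ is a singleton.

For the first, we use the standard coupon-collector example. Let $\delta$ be uniform on $M=\lfloor q/(2\epsilon)\rfloor$ points, let $x$ range over the $q$-element subsets, and let $f(x,\delta)=\mathbb 1\{\delta\in x\}$. The VC dimension is at most $q+1$. The number $Z$ of unsampled points satisfies $\mathbb EZ\ge Me^{-2N/M}$ and, by negative correlation, $\operatorname{Var}Z\le\mathbb EZ$. If $N\le\frac M2\ln\frac M{8q}$, then $\mathbb EZ\ge8q$, and Chebyshev's inequality gives $Z\ge q$ with probability greater than $1/2$. On that event, $\hat F(0)-F(0)=q/M\ge2\epsilon$.

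## 4. An example

Let $\delta$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. We seek the direction farthest from all the sampled ones:

$$\min_{\|x\|=1}\ \max_{i=1,\dots,N}\langle x,\delta^{(i)}\rangle .$$

Assumption 1 holds with the lexicographic order, and $F$ is continuous. The superlevel sets are traces of half-spaces, so we may take $v=d+1$. At any fixed confidence, $R_1=O(d\ln N/N)$.

Consider a subsample that reproduces $(x^*,c_1^*)$. The caps $\{x:\langle x,\delta^{(i)}\rangle\ge c_1^*\}$ of its scenarios must cover the sphere, since an uncovered point would have a smaller objective value. Each cap has measure $R_1$. The complexity is therefore at least $1/R_1$.

At confidence above $1/2$, a band of the type in [5] reports a risk no smaller than its count divided by $N$. Its margin at $c_1^*$ is thus at least $1/(NR_1)$. At fixed confidence, the largest margins around $\hat F$ compare as follows.

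| Method | Order of the margin | For $d=\lfloor N^{1/3}\rfloor$ |
|---|---|---|
| Complexity [5] | at least $1/(d\ln N)$ | at least $N^{-1/3}/\ln N$ |
| Uniform convergence [2] | $\sqrt{d/N}$ | $N^{-1/3}$ |
| Corollary 3 | $d\ln N/N+N^{-1/2}$ | $N^{-1/2}$ |

In the last column $\sqrt NR_1\to0$ in probability. By section 3.2, $\sqrt N\sup_c|F-\hat F|$ then has the same limit law as if $x^*$ had been fixed before sampling.

## 5. Proofs

### 5.1. Proof of Theorem 1

We prove a statement for a finite population and then let its size grow. The same route is taken in [4] for bounds based on complexity.

Fix $n>N$ and write $[n]=\{1,\dots,n\}$. Let $\mathcal S$ be the family of $N$-element subsets of $[n]$, and let

$$\mathcal W=\{w\in\mathbb Z_{\ge0}^{N+1}:w_0+\dots+w_N=n-N\}.$$

Both $\mathcal S$ and $\mathcal W$ have $\binom nN$ elements.

Let $C_1,\dots,C_L$ be subsets of $[n]$, each with its own linear order, such that every $S\in\mathcal S$ lies in at least one of them. Let $a(S)$ be the smallest $a$ with $S\subseteq C_a$. For $k=0,\dots,N$, let $g_k(S)$ be the number of elements of $C_{a(S)}\setminus S$ that come after exactly $k$ elements of $S$ in the order of $C_{a(S)}$.

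**PROPOSITION 1.** *There is a bijection $\phi:\mathcal S\to\mathcal W$ such that $g(S)\le\phi(S)$ componentwise for every $S\in\mathcal S$.*

The proof is in section 5.1.1.

*Application to a population of scenarios.* Extend the labeled sample to an infinite independent sequence, and consider its first $n$ terms. Almost surely, the labels are distinct and every $S\in\mathcal S$ yields a selected solution $x_S$ with optimal value $\gamma_S$. List the distinct pairs $(\gamma_S,x_S)$ in increasing lexicographic order as $(b_a,y_a)$, $a=1,\dots,L$. Define

$$C_a=\{i\in[n]:f(y_a,\delta^{(i)})\le b_a\},$$

and order $C_a$ by precedence at $y_a$.

Suppose that $S\subseteq C_a$. Then $\gamma_S\le b_a$. If equality holds, $y_a$ is a minimizer for $S$, so $x_S\le y_a$. In either case $(\gamma_S,x_S)\le(b_a,y_a)$. Moreover, $S$ lies in the set associated with its own pair. Hence $a(S)$ is the index of $(\gamma_S,x_S)$.

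It follows that $g_k(S)$ counts the scenarios in $[n]\setminus S$ that, at $x_S$, have cost at most $\gamma_S$ and are preceded by exactly $k$ members of $S$. These counts are measurable by Assumption 1.

*Passage to the limit.* Let $\phi$ be the first bijection, in a fixed enumeration, that satisfies Proposition 1. It depends only on the finite array $(g(S))_{S\in\mathcal S}$, so it is measurable. Draw $\mathbf S$ uniformly from $\mathcal S$, independently of the population. Let $\mu_n$ be the law of

$$\Big(\frac{g(\mathbf S)}{n-N},\ \frac{\phi(\mathbf S)}{n-N}\Big).$$

This law is concentrated on the compact set of pairs $(g,w)\in[0,1]^{N+1}\times[0,1]^{N+1}$ with $g\le w$.

By exchangeability, $g(\mathbf S)$ has the law of $g([N])$. The law of large numbers, applied conditionally on the first $N$ labeled scenarios, gives $g([N])/(n-N)\to(G_0,\dots,G_N)$ almost surely.

Since $\phi$ is a bijection, $\phi(\mathbf S)$ is uniform on $\mathcal W$. The second marginal of $\mu_n$ therefore converges to the uniform law on the simplex, which is the law of the $N+1$ spacings of $N$ uniform points.

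By compactness, a subsequence of $(\mu_n)$ converges weakly to a law $\mu$ that has these two marginals and is concentrated on $\{g\le w\}$. Given the labeled sample, draw $W$ from the conditional law under $\mu$ of the second component, given that the first equals $(G_0,\dots,G_N)$. Then $W$ is uniform on the simplex, and $G_k\le W_k$ for all $k$ almost surely. Setting $U_k=W_0+\dots+W_{k-1}$ proves (3).

Finally, (3) says that $\rho_k-U_k$ is nonincreasing in $k$. Its values at $k=0$ and $k=N+1$ are $R_1$ and $0$, which gives (4). ∎

#### 5.1.1. Proof of Proposition 1

We use general position and a triangular evaluation matrix, as in the proofs of Bollobás's two-families theorem and its skew version by Lovász, Frankl, and Kalai [15, 11, 14]. The evaluation points are those of Chung–Yao interpolation [10], and interpolation arguments also appear in [4, 5]. The additional step here is to encode the gaps in a monomial and to show that linear independence is preserved.

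*The polynomials.* Let $A=(A_{ij})$, $i\in[n]$, $j=0,\dots,N$, be a matrix of indeterminates. We work over the field $\mathbb Q(A)$. Define the linear forms

$$\ell_i(z)=\sum_{j=0}^NA_{ij}z_j .$$

For $T\in\mathcal S$, let $A_T$ consist of the rows of $A$ indexed by $T$. Define $p_T\in\mathbb Z[A]^{N+1}$ by

$$u\cdot p_T=\det\begin{pmatrix}A_T\\ u\end{pmatrix}\quad\text{for every row vector }u. \tag{11}$$

Then $\ell_i(p_T)=0$ if and only if $i\in T$. Consequently, $Q_a=\prod_{i\notin C_a}\ell_i$ satisfies

$$Q_a(p_T)\ne0\iff T\subseteq C_a. \tag{12}$$

Writing $z^g=z_0^{g_0}\cdots z_N^{g_N}$, set

$$\omega_S(z)=Q_{a(S)}(z)\,z^{g(S)},\qquad S\in\mathcal S.$$

The components of $g(S)$ sum to $|C_{a(S)}|-N$, so $\omega_S$ is homogeneous of degree $n-N$.

*Reduction to diagonal blocks.* We claim that the matrix $[\omega_S(p_T)]_{S,T\in\mathcal S}$ is nonsingular. If $a(S)<a(T)$, then $T\not\subseteq C_{a(S)}$, and the entry vanishes by (12). The matrix is thus block triangular, with one diagonal block for each nonempty family $\mathcal F=\{S:a(S)=a\}$.

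In this block, column $T$ has the nonzero factor $Q_a(p_T)$. It remains to show that

$$\det\big[p_T^{\,g(S)}\big]_{S,T\in\mathcal F}\ne0. \tag{13}$$

This determinant is a polynomial in $A$, so it suffices to find one substitution under which it does not vanish.

*A diagonal block.* Number the elements of $C_a$ as $1,\dots,|C_a|$ according to its order. For $S\in\mathcal F$, let $r(S)=(r_1(S),\dots,r_N(S))$ list the numbers of its elements increasingly. Then

$$g_0(S)+\dots+g_{k-1}(S)=r_k(S)-k,\qquad k=1,\dots,N. \tag{14}$$

Let $\tau$ be an indeterminate. In the row of $A$ belonging to the element numbered $r$, substitute $(-\tau^r)^j$ for the entry in column $j$. Taking $u=(1,y,\dots,y^N)$ in (11), Vandermonde's formula gives

$$\sum_{j=0}^Np_{T,j}\,y^j=\kappa_T\prod_{k=1}^N\big(y+\tau^{r_k(T)}\big),\qquad T\in\mathcal F,$$

where $\kappa_T$ is a nonzero polynomial in $\tau$. Hence $p_{T,j}/\kappa_T$ is a monic polynomial in $\tau$ of degree $\sum_{k>j}r_k(T)$.

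Divide column $T$ in (13) by $\kappa_T^{|C_a|-N}$. By (14), entry $(S,T)$ becomes a monic polynomial of degree

$$\sum_{j=0}^Ng_j(S)\sum_{k>j}r_k(T)=\sum_{k=1}^Nr_k(T)\big(r_k(S)-k\big).$$

The term of the determinant associated with a permutation $\pi$ of $\mathcal F$ therefore has degree

$$\sum_{S\in\mathcal F}\Big(\|r(S)\|^2-\sum_{k=1}^Nk\,r_k(S)\Big)-\frac12\sum_{S\in\mathcal F}\|r(S)-r(\pi S)\|^2,$$

with $\|\cdot\|$ the Euclidean norm. The vectors $r(S)$ are distinct, so the identity is the only permutation of maximal degree. Its leading term cannot cancel. This proves (13), and hence the claim.

*The bijection.* By the claim, the polynomials $\omega_S$ are linearly independent. Their coefficients in the monomials $z^w$, $w\in\mathcal W$, thus form a nonsingular square matrix. A nonzero term in the expansion of its determinant gives a bijection $\phi:\mathcal S\to\mathcal W$ such that $z^{\phi(S)}$ occurs in $\omega_S$ for every $S$. Every monomial of $\omega_S$ is divisible by $z^{g(S)}$. Therefore $\phi(S)\ge g(S)$. ∎

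### 5.2. Proofs of Theorem 2 and Corollary 1

By (4), the maximum in (5) equals $\rho_k-U_k$. We compute its mean by a leave-one-out count of the kind used in [13].

Add a labeled scenario $\delta^{(N+1)}$. If its cost at $x^*$ exceeds $c_1^*$, the pair $(x^*,c_1^*)$ must change. Otherwise, the optimal value is unchanged, and the new set of minimizers is a subset of the old one that contains $x^*$. Its least element is again $x^*$. Thus $\delta^{(N+1)}$ is a support scenario exactly when $f(x^*,\delta^{(N+1)})>c_1^*$.

Since $k\ge1$, the following events coincide almost surely:

- At $x^*$, scenario $N+1$ is preceded by at least $k$ of the first $N$ scenarios.
- In the enlarged problem, scenario $N+1$ has rank greater than $k$ and is not a support scenario.

The first event has probability $\mathbb E[1-\rho_k]$. Exactly $N+1-k-\sigma_k$ scenarios of the enlarged problem have the property in the second. By exchangeability,

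$$\mathbb E[1-\rho_k]=\frac{N+1-k-\mathbb E[\sigma_k]}{N+1}.$$

As $\mathbb EU_k=k/(N+1)$, this proves (5).

Under any coupling, the left-hand side of (5) is at least $\mathbb E\rho_k-\mathbb EU_k$, so our coupling is optimal. The optimal value is zero exactly when the two laws agree. This proves Theorem 2.

For Corollary 1, fix $j\in\{k,\dots,N\}$. If $f(x^*,\delta^{(N+1)})=c_j^*$, the solution is unchanged, and the enlarged problem has equal empirical costs at ranks $j$ and $j+1$. This event has probability zero by hypothesis. Hence $\mathbb P_\delta\{f(x^*,\delta)=c_j^*\}=0$ and $\rho_j=R_j$ almost surely. The equivalence now follows from Theorem 2.

In the convex case, let $x^+$ and $c^+$ be the solution and value with $N+1$ scenarios. By the distinctness hypothesis, a scenario of rank greater than $k$ has cost strictly below $c^+$ at $x^+$. Remove it, and let $x'$ be the resulting solution. If $x'\ne x^+$, convexity shows that all $N+1$ costs are at most $c^+$ at $x^++\lambda(x'-x^+)$ for small $\lambda>0$. This contradicts uniqueness. Thus $x'=x^+$, the value remains $c^+$, and $\sigma_k=0$. ∎

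### 5.3. Proof of Theorem 3

We modify the sets $C_a$ of section 5.1. For $S\in\mathcal S$, let $\gamma_S$ and $x_S$ be the value and solution for the new criterion. Let $B_S$ consist of the first $m$ elements of $S$ under precedence at $x_S$.

List the distinct triples $(\gamma_S,x_S,B_S)$ by increasing $\gamma_S$, and then by increasing $x_S$. Triples that agree in both are listed by decreasing sum of the positions of the elements of $B_S$ in the ranking of $[n]$ at $x_S$. Any remaining ties are broken arbitrarily. To a triple $(\gamma,x,B)$, associate

$$C=B\cup\{i\in[n]:\text{every element of }B\text{ precedes }i\text{ at }x\},$$

ordered by precedence at $x$.

Every $S$ lies in the set of its own triple. Suppose that $S$ also lies in the set $C$ of $(\gamma,x,B)$. Since $B$ consists of the first $m$ elements of $C$, the $j$th element of $S$ at $x$ comes no earlier than the $j$th element of $B$, for each $j\le m$. Monotonicity of $\Psi$ and the selection rule then give $(\gamma_S,x_S)\le(\gamma,x)$. If these pairs are equal, either $B_S=B$ or $B_S$ has a strictly larger sum of positions. Thus the first set containing $S$ is that of its own triple.

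Consequently, $g_k(S)=0$ for $k<m$. For $k\ge m$, $g_k(S)$ counts all scenarios in $[n]\setminus S$ that are preceded at $x_S$ by exactly $k$ members of $S$. So $g_k([N])/(n-N)\to\rho_{k+1}-\rho_k$ almost surely for $k\ge m$. The passage to the limit in section 5.1 completes the proof. ∎

### 5.4. Proof of Corollary 2

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [16] states that the statistic (8) satisfies $\Pr\{K>t\}\le2e^{-2Nt^2}$.

Fix $c$, and let $k$ be the number of empirical costs above $c$, so that $\hat F(c)=1-k/N$. If $k<N$, then $c\ge c_{k+1}^*$, and so $1-F(c)\le\rho_{k+1}$. If $k\ge1$, then $c<c_k^*$, and so $1-F(c)\ge\rho_k$. By (4),

$$U_k\ \le\ 1-F(c)\ \le\ R_1+U_{k+1},$$

where the left inequality is trivial for $k=0$ and the right one for $k=N$. Hence $K\le t$ implies (6).

For (7), keep the sets $C_a$ of section 5.1, but order them by precedence defined through $h$. Proposition 1 allows any orders. The same proof gives uniform order statistics with $G'_j\le U_{j+1}-U_j$ for $j=0,\dots,N$. Here $G'_j$ is the probability that a new scenario satisfies $f(x^*,\delta)\le c_1^*$ and is preceded, according to $h$, by exactly $j$ sampled scenarios.

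Suppose that exactly $k$ sampled scenarios have $h(x^*,\delta^{(i)})>c$. A new scenario with $h(x^*,\delta)>c$ is preceded by at most $k$ sampled scenarios, and one with $h(x^*,\delta)\le c$ by at least $k$. Therefore

$$1-H(c)\le R_1+\sum_{j\le k}G'_j\le R_1+U_{k+1},\qquad H(c)\le R_1+\sum_{j\ge k}G'_j\le R_1+1-U_k .$$

Since $\hat H(c)=1-k/N$, the event $K\le t$ implies (7). ∎

## 6. Summary and conclusions

At a global min-max solution selected by a fixed order, the gaps between the tie-corrected risks are jointly dominated by uniform spacings. Convexity plays no part in this comparison. In the exact law of [9], convexity and nondegeneracy serve to confine the support scenarios to the first $d+1$ ranks. Theorem 2 shows that such confinement is necessary and sufficient, and it quantifies the deviation when confinement fails.

Once the risk of the largest empirical cost has been bounded, the design sample can be used as a validation sample for the whole cost distribution, with an added margin equal to that bound. The results concern global solutions and make no claim about local minimizers.
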